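\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbf M}
\newcommand{\LP}{{L_2(\Pi)}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short proof of the spectral norm rates\\
for noisy low-rank matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of Lounici's spectral norm oracle
inequality for nuclear-norm penalized trace regression under an
incoherence condition. The proof evaluates one optimality condition at
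two matrices and uses Weyl's inequality for singular values. It needs
no restricted eigenvalue condition, no preliminary bound on the
prediction or Frobenius error, and no subdifferential. The constant
obtained is smaller than the original one, and it stays bounded over
the whole range of the incoherence condition. We then deduce the upper
bound for matrix completion from a single concentration estimate.
\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62J99, 62H12;
secondary 15A42, 60B20.

\noindent\textbf{Keywords:} matrix completion, trace regression,
spectral norm, incoherence, Weyl's inequality.

\section{Introduction}

Let $A_0\in\R^{m_1\times m_2}$ be an unknown matrix, to be estimated
from independent pairs $(X_i,Y_i)$ such that
\begin{equation}\label{model}
Y_i=\tr(X_i^\top A_0)+\xi_i,\qquad i=1,\dots,n.
\end{equation}
Here the $X_i$ are random $m_1\times m_2$ matrices with square
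integrable entries, and the noise variables $\xi_i$ are i.i.d.\ and
centered. Writing $\Pi$ for the average of the laws of the $X_i$, we put
\[
\langle A,B\rangle=\tr(A^\top B),\qquad
\langle A,B\rangle_\LP=\frac1n\sum_{i=1}^n
\E\big(\langle A,X_i\rangle\langle B,X_i\rangle\big),\qquad
\|A\|_\LP^2=\langle A,A\rangle_\LP .
\]

\medskip
\noindent\textbf{Example: Matrix completion.} Each observation reveals
one noisy entry of $A_0$. That is, the $X_i$ are drawn independently
from a distribution $\Pi$, not necessarily uniform, on
\begin{equation}\label{basis}
\mathcal X=\big\{e_j(m_1)e_k(m_2)^\top:\ 1\le j\le m_1,\ 1\le k\le m_2\big\},
\end{equation}
where $e_1(d),\dots,e_d(d)$ is the standard basis of $\R^d$.

\medskip
We study the estimator of Koltchinskii, Lounici and Tsybakov \cite{KLT},
\begin{equation}\label{est}
\hat A^\lambda\in\argmin_{A\in\R^{m_1\times m_2}}
\Big\{\|A\|_\LP^2-\Big\langle\frac2n\sum_{i=1}^nY_iX_i,A\Big\rangle
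+\lambda\|A\|_1\Big\},
\end{equation}
where $\lambda>0$ and $\|\cdot\|_1$ is the nuclear norm. The main
theorem of Lounici \cite[Theorem~1]{L11} states that, if $\Pi$ is
incoherent, then the spectral norm $\|\Delta\|_\infty$ of the error
$\Delta=\hat A^\lambda-A_0$ admits a bound with no factor depending on
the rank of $A_0$.

This paper contains two results. First, we prove that theorem by a
shorter argument, which also weakens the hypothesis and lowers the
constant. The point is to compare $\|\Delta\|_1$ directly with the
quantity to be bounded. If $\rank(A_0)\le r$ and $\lambda$ dominates
the stochastic error, then, whatever the design,
\[
\|\Delta\|_1\le 9r\|\Delta\|_\infty .
\]
The term created by the coherence of $\Pi$ is then a fraction of the
main term, and can be absorbed in it. Second, we derive the matrix
completion bound \cite[Theorem~2]{L11} with explicit constants and
fewer assumptions.

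For uniform sampling, the spectral norm rate was obtained in \cite{KLT}
from a closed formula for \eqref{est}. The proof in \cite{L11} follows
the analysis of the Lasso in \cite{L08}. It places $\Delta$ in a cone
by means of the subdifferential of the nuclear norm, derives a
restricted eigenvalue condition on this cone, and then invokes the
$\LP$ oracle inequality \cite[Theorem~2]{KLT}. Xia \cite{Xia} proves an
analogous theorem for the matrix Lasso and Dantzig selector. There the
cone comes from Mirsky's inequality \cite{Mirsky}, but the restricted
eigenvalue lemma and an intermediate Frobenius norm bound remain.

Our argument combines ideas that are known separately. Testing against
the leading singular vectors of $\Delta$ is taken from \cite{L11}. For
sparse vectors, absorbing the coherence term is the idea behind the
bound on the $\ell_\infty$ sensitivity of Gautier and Tsybakov
\cite{GT}; see \cite[Equation~(10)]{RT} and the related work \cite{YZ}.
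Comparing singular values, in place of projecting on the singular
subspaces of $A_0$, is the method of Oymak, Mohan, Fazel and Hassibi
\cite{OMFH}. What we add is that these ideas make the intermediate
results of \cite{L11,Xia} unnecessary, and that Weyl's inequality is
enough to reach the constant of \cite{L11}.

Section~\ref{S2} fixes the notation and proves an inequality for the
nuclear norm. The main theorem is proved in Section~\ref{S3} and applied
to matrix completion in Section~\ref{S4}. The concentration estimate
needed for this application is proved in Section~\ref{S5}.

\section{Tools and preliminary result}\label{S2}

Let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be the singular values of $A$,
with $\sigma_j(A)=0$ for all $j>\rank(A)$. The Schatten norm $\|A\|_p$
is the $\ell_p$ norm of this sequence. Besides the singular value
decomposition (SVD), we use two textbook facts. One is trace duality,
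$|\langle A,B\rangle|\le\|A\|_\infty\|B\|_1$. The other is Weyl's
inequality \cite[Theorem~3.3.16]{HJ},
\begin{equation}\label{weyl}
\sigma_{j+k}(A+B)\le\sigma_j(A)+\sigma_{k+1}(B),\qquad j\ge1,\ k\ge0,
\end{equation}
which follows from $\sigma_j(A)=\min\{\|A-R\|_\infty:\rank(R)<j\}$ by
adding the best approximations of $A$ and $B$.

As in \cite{L11}, let $\kappa_1$ and $\kappa_1'$ be the minimum and the
maximum of $\|B\|_\LP$ over the matrices $B$ of rank one with
$\|B\|_2=1$. The coherence $\rho$ of $\Pi$ is the smallest nonnegative
number such that
\begin{equation}\label{rho}
|\langle A,B\rangle_\LP|\le\rho\,\|A\|_1\|B\|_1
\qquad\text{whenever }\langle A,B\rangle=0 .
\end{equation}
The hypothesis of \cite[Theorem~1]{L11}, namely Assumption~1 there with
$c_0=5$, reads as follows.

\begin{assumption}\label{incoh}
We have $\kappa_1>0$ and $\rho\le\kappa_1^2/(11\alpha r)$, where
$\alpha>1$ and $r\ge1$.
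\end{assumption}

Our preliminary result says that the triangle inequality for the
nuclear norm loses little when one of the two matrices has low rank.

\begin{proposition}\label{reverse}
For all $A,B\in\R^{m_1\times m_2}$,
\[
\|A\|_1+\|B\|_1\le\|A+B\|_1+3\rank(A)\,\|B\|_\infty .
\]
\end{proposition}

\begin{proof}
Let $k=\rank(A)$. Applying \eqref{weyl} to $A=(A+B)-B$ and to
$B=(A+B)-A$ gives
\[
\sigma_j(A)\le\sigma_j(A+B)+\|B\|_\infty,\qquad
\sigma_{j+k}(B)\le\sigma_j(A+B).
\]
Sum the first inequality over $j\le k$ and the second over $j>k$, and
add $\sum_{j\le2k}\sigma_j(B)\le2k\|B\|_\infty$.
\end{proof}

The inequality itself is known. Mirsky's inequality, which is deeper
than \eqref{weyl}, even gives $2$ in place of $3$; see
\cite{OMFH,Xia,Zhang}. A similar shift of indices is used in
\cite[Section~4.3]{JKN}.

\section{General oracle inequalities for the spectral norm}\label{S3}

The stochastic error is the matrix
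\begin{equation}\label{M}
\M=\frac1n\sum_{i=1}^n\Big(Y_iX_i-\E\big(\langle A_0,X_i\rangle X_i\big)\Big).
\end{equation}
It is written $\M_1+\M_2$ in \cite{L11}, where a misprint omits the
factors $X_i$ from $\M_2$. On the event $\lambda\ge3\|\M\|_\infty$ the
criterion in \eqref{est} is coercive, by \eqref{L} below, so that it
has a minimizer. The theorem applies to every minimizer.

\begin{theorem}\label{main}
Let $\rank(A_0)\le r$ and $9r\rho<\kappa_1^2$. Then, on the event
$\lambda\ge3\|\M\|_\infty$,
\begin{equation}\label{bound}
\|\hat A^\lambda-A_0\|_\infty\le\frac{5\lambda}{6(\kappa_1^2-9r\rho)} .
\end{equation}
In particular, if $\rank(A_0)\le r$ and Assumption~\ref{incoh} holds,
then on the same event
\begin{equation}\label{original}
\|\hat A^\lambda-A_0\|_\infty
\le\Big(\frac56+\frac{15}{2(11\alpha-9)}\Big)\frac{\lambda}{\kappa_1^2}
\le\Big(\frac56+\frac{6\sqrt2}{11(\alpha-1)}\Big)\frac{\lambda}{\kappa_1^2}.
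\end{equation}
\end{theorem}

The last expression in \eqref{original} is the bound of
\cite[Theorem~1]{L11}. Its constant tends to infinity as
$\alpha\downarrow1$, while the constant in the middle never exceeds
$55/12$.

\begin{proof}
Write $\hat A=\hat A^\lambda$ and $\Delta=\hat A-A_0$. Up to a term that
does not depend on $A$, the criterion in \eqref{est} equals
\begin{equation}\label{L}
L(A)=\|A-A_0\|_\LP^2-2\langle\M,A\rangle+\lambda\|A\|_1 .
\end{equation}
For any matrix $H$ and $0<s\le1$, convexity of the nuclear norm gives
\begin{align*}
0\le\frac{L(\hat A-sH)-L(\hat A)}{s}
\le{}& s\|H\|_\LP^2-2\langle\Delta,H\rangle_\LP+2\langle\M,H\rangle\\
&+\lambda\big(\|\hat A-H\|_1-\|\hat A\|_1\big).
\end{align*}
Letting $s\to0$ and using trace duality, we obtain
\begin{equation}\label{opt}
\langle\Delta,H\rangle_\LP\le\frac\lambda3\|H\|_1
+\frac\lambda2\big(\|\hat A-H\|_1-\|\hat A\|_1\big).
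\end{equation}

Take first $H=\Delta$. The left side of \eqref{opt} is nonnegative, and
$\|A_0\|_1-\|\hat A\|_1\le3r\|\Delta\|_\infty-\|\Delta\|_1$ by
Proposition~\ref{reverse}. Hence
$0\le\frac13\|\Delta\|_1+\frac12\big(3r\|\Delta\|_\infty-\|\Delta\|_1\big)$,
that is,
\begin{equation}\label{nine}
\|\Delta\|_1\le9r\|\Delta\|_\infty .
\end{equation}

Next, split off the first term of the SVD,
$\Delta=\|\Delta\|_\infty U+R$. Here $U$ has rank one,
$\|U\|_1=\|U\|_2=1$, $\langle R,U\rangle=0$ and
$\|R\|_1\le\|\Delta\|_1$. Using in turn \eqref{nine}, the definitions of
$\kappa_1$ and $\rho$, and \eqref{opt} with $H=U$, we get
\[
(\kappa_1^2-9r\rho)\|\Delta\|_\infty
\le\kappa_1^2\|\Delta\|_\infty-\rho\|R\|_1
\le\langle\Delta,U\rangle_\LP
\le\frac\lambda3+\frac\lambda2 .
\]
This is \eqref{bound}. Under Assumption~\ref{incoh} we have
$\kappa_1^2-9r\rho\ge\kappa_1^2(11\alpha-9)/(11\alpha)>0$, which gives
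the first inequality in \eqref{original}. The second holds because
$15/2<6\sqrt2$ and $11\alpha-9>11(\alpha-1)$.
\end{proof}

Note that \eqref{nine} implies
$\|\Delta\|_p\le(9r)^{1/p}\|\Delta\|_\infty$ for all $p\ge1$. Thus the
Frobenius norm rate is now a consequence of the spectral norm rate.

\section{Matrix completion upper bounds with the spectral norm}\label{S4}

From now on the $X_i$ are i.i.d.\ with law $\Pi$ on the set
\eqref{basis}, and $\xi_i$ is independent of $X_i$, as is implicit in
the proof of \cite[Lemma~2]{L11}. We also suppose that all entries of
$A_0$ lie in $[-a,a]$. The next two conditions ask for sub-exponential
noise and for sampling probabilities of comparable size.

\begin{assumption}\label{noise}
For some $\sigma>0$, $\beta\ge1$ and $\tilde c<\infty$, we have
$\E\exp(|\xi_1|^\beta/\sigma^\beta)\le\tilde c$.
\end{assumption}

\begin{assumption}\label{kappa}
For some $0<c_1\le c_1'<\infty$, we have
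$c_1\le m_1m_2\,\kappa_1^2$ and $m_1m_2\,(\kappa_1')^2\le c_1'$.
\end{assumption}

Put $m=m_1+m_2$ and $C_0=6e\sqrt{\tilde c\,c_1'}$. For $t>0$, define
\begin{equation}\label{lambdat}
\lambda_t=C_0(\sigma\vee a)\max\bigg\{
\sqrt{\frac{t+\log m}{(m_1\wedge m_2)n}},\ \frac{t+\log m}{n}\bigg\}.
\end{equation}

\begin{theorem}\label{completion}
Let $\rank(A_0)\le r$, let Assumptions \ref{incoh}--\ref{kappa} hold,
and let $t>0$. If $\lambda\ge\lambda_t$, then with probability at least
$1-e^{-t}$,
\begin{equation}\label{mcbound}
\|\hat A^\lambda-A_0\|_\infty\le\frac{5}{c_1}\,m_1m_2\,\lambda .
\end{equation}
\end{theorem}

In \cite[Theorem~2]{L11}, the second term of the maximum in
\eqref{lambdat} carries an extra factor $\log^{1/\beta}(m_1\wedge m_2)$.
This factor is at least $\log2$ outside the degenerate case
$m_1\wedge m_2=1$, so \eqref{mcbound} gives the bound stated there. That
bound has to be read with $\lambda$ of the order of its threshold,
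since $\hat A^\lambda=0$ for very large $\lambda$. Two further
conditions of \cite{L11}, a lower bound on the noise variance and
$2c_1'\le(m_1\vee m_2)c_1$, are not needed.

\begin{proof}
By Lemma~\ref{stoch} below, $3\|\M\|_\infty\le\lambda_t\le\lambda$ with
probability at least $1-e^{-t}$. On this event, Theorem~\ref{main}
bounds the error by $55\lambda/(12\kappa_1^2)\le5m_1m_2\lambda/c_1$.
\end{proof}

If $t=\log m$ and $n\ge(m_1\wedge m_2)\log m$, the maximum in
\eqref{lambdat} is at most $2\sqrt{\log m/((m_1\wedge m_2)n)}$. This
gives the rate of \cite[Corollary~1]{L11}.

\begin{corollary}\label{cor}
Let $\rank(A_0)\le r$, let Assumptions \ref{incoh}--\ref{kappa} hold,
and let $n\ge(m_1\wedge m_2)\log m$. Choose
$\lambda=C(\sigma\vee a)\sqrt{\log m/((m_1\wedge m_2)n)}$ with
$C\ge2C_0$. Then, with probability at least $1-1/m$,
\[
\|\hat A^\lambda-A_0\|_\infty\le\frac{5C}{c_1}(\sigma\vee a)
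\sqrt{m_1m_2}\,\sqrt{\frac{(m_1\vee m_2)\log m}{n}} .
\]
\end{corollary}

The minimax lower bound \cite[Theorem~3]{L11} is a separate result,
which we neither use nor reprove. Its proof gives the order
$(\sigma\wedge a)\sqrt{m_1m_2}\sqrt{(m_1\vee m_2)/n}$ for Gaussian
noise; the additional factor $\sqrt r$ in its statement appears to be a
misprint. For fixed $\sigma$ and $a$, this matches Corollary~\ref{cor}
up to the factor $\sqrt{\log m}$.

\section{Proofs}\label{S5}

It remains to bound $\|\M\|_\infty$ in the setting of Section~\ref{S4}.
Nothing in this section is needed for Theorem~\ref{main}.

\subsection{An intermediate result}

We quote Tropp's matrix Laplace transform bound
\cite[Proposition~3.1 and Lemma~3.4]{Tropp}, which underlies the matrix
Bernstein inequality. Below, $\lambda_{\max}$ is the largest eigenvalue
and $\preceq$ is the semidefinite order.

\begin{proposition}\label{laplace}
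Let $Z_0,\dots,Z_n$ be independent random symmetric $m\times m$
matrices with $\E\exp\|Z_i\|_\infty<\infty$. Then, for every $s\in\R$,
\[
\mathbb P\Big(\lambda_{\max}\Big(\sum_{i=0}^nZ_i\Big)\ge s\Big)
\le e^{-s}\,\tr\exp\Big(\sum_{i=0}^n\log\E e^{Z_i}\Big).
\]
\end{proposition}

\subsection{Control of the stochastic error}

In \cite{L11}, $\M$ is split into three sums, each treated by its own
version of Bernstein's inequality. We apply the usual Bernstein
computation (cf.\ \cite[Section~6]{Tropp}) once, to the uncentered
matrices $Y_iX_i$.

\begin{lemma}\label{stoch}
In the setting of Section~\ref{S4}, let Assumptions \ref{noise} and
\ref{kappa} hold. Then, for every $t>0$, we have
$3\|\M\|_\infty\le\lambda_t$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
Set $K=\sigma\vee a$, $\tau=t+\log m$ and
$v=e^2\tilde c\,c_1'/(m_1\wedge m_2)$. For $0<\theta\le1$ and
$1\le i\le n$, let
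\[
y_i=\frac{Y_i}{K},\qquad
D_i=\begin{pmatrix}0&X_i\\X_i^\top&0\end{pmatrix},\qquad
Z_i=\theta y_iD_i,\qquad Z_0=-n\,\E Z_1 .
\]
The sum $\sum_{i=0}^nZ_i$ has the same block form as $D_i$, with
$n\theta\M/K$ in place of $X_i$. Its largest eigenvalue is therefore
$n\theta\|\M\|_\infty/K$.

Each $B\in\mathcal X$ has probability
$\|B\|_\LP^2\le c_1'/(m_1m_2)$; in particular $c_1'\ge1$. The matrix
$\E D_i^2$ is diagonal, and its diagonal entries are the probabilities
of sampling a given row or a given column. Hence
$\E D_i^2\preceq c_1'(m_1\wedge m_2)^{-1}I$. Moreover,
$|y_i|\le1+|\xi_i|/\sigma\le2+|\xi_i|^\beta/\sigma^\beta$, so that
$\E(e^{|y_i|}\mid X_i)\le e^2\tilde c$.

The exponential series shows that
$e^{\theta yx}\le1+\theta yx+\theta^2e^{|y|}x^2$ for $y\in\R$ and
$|x|\le1$. Since $\|D_i\|_\infty=1$, and since $\log S\preceq S-I$ for
positive definite $S$, it follows that, for $1\le i\le n$,
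\[
\log\E e^{Z_i}\preceq\E e^{Z_i}-I
\preceq\E Z_1+\theta^2\,\E\big(e^{|y_i|}D_i^2\big)
\preceq\E Z_1+\theta^2vI .
\]
Thus $\sum_{i=0}^n\log\E e^{Z_i}\preceq n\theta^2vI$. By
Proposition~\ref{laplace} with $s=\tau+n\theta^2v$, outside an event of
probability at most $me^{-\tau}=e^{-t}$,
\[
\|\M\|_\infty\le K\Big(\frac{\tau}{n\theta}+\theta v\Big).
\]
For $\theta=\min\{1,\sqrt{\tau/(nv)}\}$, the right side is at most
$2K\max\{\sqrt{v\tau/n},\,\tau/n\}$. This is at most $\lambda_t/3$,
because $\tilde c\,c_1'\ge1$.
\end{proof}

\end{document}
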